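# Optimal denoising of rotationally invariant rectangular matrices beyond the leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large $m\times p$ matrix with a rotationally invariant prior is observed in Gaussian noise. Troiani, Erba, Krzakala, Maillard and Zdeborová obtained the optimal denoiser, and computed its error and the associated rectangular Harish-Chandra–Itzykson–Zuber (HCIZ) integral at the leading order $m^2$. We determine the next term, of order $m$, in both quantities, with explicit coefficients and a remainder $O(m^{1-c})$. The signal is only assumed to be bounded in operator norm on the scale of the noise. Thus any fixed signal-to-noise ratio and any pattern of spectral gaps, cusps and outliers is allowed. We also show that a single estimator, which does not use the prior, is optimal to this accuracy.

## 1 Introduction

We study the recovery of a matrix $S\in\mathbb R^{m\times p}$ from $Y=S+Z$, where $Z$ is Gaussian and the law of $S$ is invariant under left and right rotations. The posterior mean then keeps the singular vectors of $Y$ and modifies its singular values.

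Troiani et al. [1] derived three formulas for this problem in the limit $m,p\to\infty$. They give the function to apply to the singular values, the minimal mean-square error (MMSE), and the HCIZ integral of $S$ and $Y$. The last two are determined up to $o(m^2)$.

This paper proves the first finite-size correction to these formulas. The usual route to optimality compares an estimator with the oracle that knows $u_i^TSv_i$, where $u_i,v_i$ are the singular vectors of $Y$. That comparison is too coarse for our purpose: already for a standard Gaussian prior, the oracle beats the posterior mean by $m/2$. We therefore analyse the posterior mean below the scale on which the oracle fluctuates.

### 1.1 Definition of the model

Fix $R\ge1$ and $K>0$, and put $p=Rm$ and $a=p-m$. Let
$$Y=S+Z=\sum_{i=1}^m y_iu_iv_i^T,\qquad \mathrm{MMSE}=\mathbb E\|S-\mathbb E[S|Y]\|_F^2,$$
where $Z$ has independent standard Gaussian entries and is independent of $S$. The normalization of [1] is obtained by multiplying all matrices by $\sqrt\Delta\,(mp)^{-1/4}$. The MMSE of [1] is then $\Delta/(mp)$ times ours.

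A prior is *admissible* if it is rotationally invariant and $\|S\|_{\rm op}\le K\sqrt m$ almost surely. The *orbit prior* of a fixed $S$ is the law of $USV$, with $U,V$ independent Haar orthogonal matrices.

Let $s_1,\dots,s_m$ be the singular values of $S$. There is a unique even measure $\nu$ of mass $2m$ whose Stieltjes transform $g(z)=\int(z-x)^{-1}d\nu(x)$ satisfies, on $\mathbb C^+$,
$$\frac g2=\sum_{k=1}^m\frac{\omega_2}{\omega_1\omega_2-s_k^2},\qquad \omega_2=z-\frac g2,\qquad \omega_1=\omega_2-\frac az. \tag{1}$$
This is the information-plus-noise law of [2], written for symmetrized singular values. The function $g$ extends continuously to $\mathbb R\setminus\{0\}$ [3]. When $a=0$, $\nu$ is a free convolution with a semicircle law, and $g$ is also continuous at $0$ [4]. Define
$$g(x+i0)=h(x)-i\rho(x),\qquad \xi(x)=x-\frac ax-h(x),\qquad w=\omega_1\omega_2,\qquad \vartheta(x)=\arg w'(x)\in(-\pi,\pi). \tag{2}$$
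Thus $\nu$ has density $\rho/\pi$, and $\xi=\xi_S$ is the denoising function of [1], evaluated at the spectrum of $S$. Since $g$ is algebraic, these functions are real-analytic off a finite set. We write $\xi^+=\max(\xi,0)$.

### 1.2 Main results

In the three statements, $c>0$ is an absolute constant and all other constants depend only on $R$ and $K$.

**Result 1 (Optimal estimator).** *For an admissible prior, write $\mathbb E[S|Y]=\sum_i\xi_i^\star u_iv_i^T$. Then*
$$\mathbb E\sum_{i}\big(\xi_i^\star-\xi^+_S(y_i)\big)^2\le Cm^{1-c},\qquad \mathbb E\max_i\big|\xi_i^\star-\xi_S^+(y_i)\big|\le Cm^{1/4}(\log m)^C .$$
*Both bounds also hold with $\xi_{\hat S}$ in place of $\xi_S$, for a matrix $\hat S$ that depends only on $Y$ and $K$. Hence one estimator has risk at most $\mathrm{MMSE}+Cm^{1-c}$ under every admissible prior.*

**Result 2 (MMSE to second order).** *For every admissible prior,*
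$$\mathrm{MMSE}=\mathbb E\big[\mathcal M_0(S)+\mathcal M_1(S)\big]+O(m^{1-c}),$$
*where*
$$\mathcal M_0=mp-\frac1\pi\int_0^\infty\Big(\frac{\rho^3}{3}+\frac{a^2\rho}{x^2}\Big)dx,$$
$$\mathcal M_1=\frac1\pi\int_0^\infty\Big[\rho\Big(\xi'-\frac\xi x\Big)+\Big(\rho\rho'-\frac{a^2}{x^3}\Big)\vartheta\Big]dx .$$

The ratios $\mathcal M_0/m^2$ and $\mathcal M_1/m$ depend only on $R$ and on the empirical law of the $s_k/\sqrt m$. The term $\mathcal M_0$ is the formula of [1], in the cubic form of [5], and $\mathcal M_1$ is the new correction. The leading term must be evaluated at the finite spectrum of $S$, because a limiting spectral law does not determine terms of order $m$.

Let $\mathcal I(S,Y)=\int e^{\operatorname{tr}(USVY^T)}\,dU\,dV$ be the rectangular HCIZ integral.

**Result 3 (HCIZ integral to second order).** *Let $\|S\|_{\rm op}\le K\sqrt m$. The mutual information between signal and observation under the orbit prior equals*
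$$\|S\|_F^2-\mathbb E\log\mathcal I(S,S+Z)=\mathcal H(S)-\mathcal H(0)+O(m^{1-c}),$$
*where $\mathcal H=\mathcal H_0+\mathcal H_1$ and*
$$\mathcal H_0=\frac14\iint\log|x-y|\,d\nu\,d\nu+\frac a2\int\log|x|\,d\nu,$$
$$\mathcal H_1=-\frac1{2\pi}\int_0^\infty\Big[\rho\log\big(\rho|w'|\big)+\frac{a\vartheta}x\Big]dx .$$

Results 1 and 2 are proved in Section 2, and Result 3 in Section 4. Section 3 evaluates the corrections in examples. We have not tried to optimize $c$.

### 1.3 Related works

The symmetric denoiser is due to Bun, Allez, Bouchaud and Potters [6], and its error was computed in [7]; see also [8, 9]. For rectangular matrices, Pourkamali and Macris [5] prove the resolvent identity behind the denoiser. They also identify the limiting mutual information through the spherical integral of Guionnet and Huang [10]. Recent extensions treat non-Gaussian noise [11, 12]. All of these results concern the leading order.

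Subleading expansions of integrals over compact groups are known at small coupling [13, 14]. A term $\int\rho\log\rho$ at order $m$ is familiar from $\beta$-ensembles [15]. To our knowledge, neither $\mathcal M_1$ nor $\mathcal H_1$ has been obtained before.

Individual oracle values are controlled by eigenstate thermalization. See [16] for the bulk of square matrices, [17, 18] for Hermitian models with cusps or arbitrary deformations, and [19] for covariance matrices. The second bound of Result 1 is of this type. The first bound fails in general for the oracle.

Several ingredients of our proof come from earlier work:

- The local law and the variance computation adapt the method of characteristics of Huang and Landon [20]; see also [21].
- The Hölder exponent $1/3$ goes back to Biane [4].
- The principle that centring an observable reduces resolvent fluctuations is developed in [16].
- The order-one bias of linear spectral statistics in this model is studied in [22].

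The versions we need are proved below.

## 2 Derivation of the optimal estimator and its performance

We take $m$ large. We write $X\prec X'$ if, for every $D$, we have $|X|\le(\log m)^{C_D}X'$ with probability at least $1-m^{-D}$. Fix a small absolute $\gamma>0$ and put $\rho_*=m^{1/2-\gamma}$. We write $X=O_*(X')$ if $X\prec m^{C\gamma}X'$ with an absolute constant $C$.

With exponentially high probability, all $y_i$ lie in $[x_0,C\sqrt m]$. Here $x_0=0$ if $R=1$, and $x_0=c_R\sqrt m\le(\sqrt p-\sqrt m)/2$ if $R>1$. The lower bound follows from $\mathbb P(\|Y^Tu\|\le2\epsilon\sqrt m)\le(C\epsilon)^p$ for unit $u$, and a net of size $(C/\epsilon)^m$. We evaluate $\xi(y_i)$ only on this event. All other quantities have polynomially bounded moments, so exceptional events can be dropped from expectations.

Until Section 2.4 the prior is an orbit prior. Put $d_i=u_i^TSv_i$. The law of $(y,d)$ is the same for every $S$ in the orbit, so we may treat $S$ as fixed. The posterior mean is
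$$\nabla_Y\log\mathcal I=\sum_ib_iu_iv_i^T,\qquad b_i=\partial_{y_i}\log\mathcal I=\mathbb E[d_i|y].$$
Extend $y,d,b$ to negative indices as odd sequences. As a function of $y$, $\log\mathcal I$ is convex and invariant under signed permutations. Hence **$b_j$ is nondecreasing in $y_j$** over all $2m$ indices.

### 2.1 Preliminary estimates

The following deterministic facts are proved in Appendix A.

**Lemma 1.**

1. *$|g|\le2\sqrt m$, and $\nu$ is supported in $\{\sqrt p-\sqrt m\le|x|\le C\sqrt m\}$.*
2. *$\xi$ is nondecreasing on $(0,\infty)$, and on $\mathbb R$ if $R=1$. Also $|h(x)-h(y)|\lesssim(m|x-y|)^{1/3}$ and $\|h'\|_1\lesssim\sqrt m$.*
3. *If $\rho(x)=\kappa\sqrt m>0$, then $|g'(x)|\lesssim\kappa^{-2}$. Moreover $g$ extends holomorphically to a disc of radius $\gtrsim\kappa^5\sqrt m$ around $x$, on which $|g-g(x)|\le\rho(x)/2$. In particular $\rho^3$ is $Cm$-Lipschitz.*
4. *$\|\rho'\|_1\prec\sqrt m$.*
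5. *The principal branch $\Psi(z)=\frac12\log(2z/w'(z))$ is holomorphic on $\mathbb C^+$. The boundary value of $\operatorname{Im}\Psi$ is odd, equals $-\vartheta/2$ for $x>0$, and vanishes off the support of $\nu$.*

By item 3, $g^{(k)}=O_*(m^{(1-k)/2})$ for $k\le3$ near points where $\rho\gtrsim\rho_*$.

Let $\hat\nu=\sum_j\delta_{y_j}$, summed over all $2m$ indices, and let $\hat g$ be its Stieltjes transform. Put
$$\delta=\hat\nu-\nu,\qquad\hat\Phi(z)=\int\log(z-x)\,d\hat\nu,\qquad\Phi(z)=\int\log(z-x)\,d\nu,\qquad f=x-\xi=h+\frac ax .$$
Write $\varphi[x,y]$ for a divided difference. For smooth odd $\varphi$, the Jacobian of $Y\mapsto\sum_i\varphi(y_i)u_iv_i^T$ is diagonal in an orthonormal basis that does not depend on $\varphi$ (see [23]). Its eigenvalues are
$$\varphi'(y_i),\qquad \varphi[y_i,\pm y_j]\ \ (0<i<j),\qquad \varphi(y_i)/y_i\ \ (a\text{ times each}). \tag{3}$$
Applying this to $\nabla_Y\hat\Phi$ gives
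$$\Delta_Y\hat\Phi=-\tfrac12\hat g^2-a\hat g/z+\tfrac12(\hat g'+\hat g/z). \tag{4}$$

Now let $Y_t$ be a matrix Brownian motion started at $S$. Define $g_t$ by (1) with $\omega_2=z-tg_t/2$ and $\omega_1=\omega_2-ta/z$. Define $\Phi_t,w_t,\Psi_t$ accordingly. For $z\in\mathbb C^+$ and $t\le1$, let $z_t\in\mathbb C^+$ be given by
$$z_t^2=\Big(z-(1-t)\frac{g(z)}2\Big)\Big(z-(1-t)\Big(\frac{g(z)}2+\frac az\Big)\Big).$$
Substitution in (1) for large $z$, followed by analytic continuation, gives
$$g_t(z_t)=\frac{z_t\,g(z)}{z-(1-t)g(z)/2},\qquad w_t(z_t)=w(z). \tag{5}$$
Differentiating, we find $\dot z_t=V_t(z_t)$ with $V_t=g_t/2+a/(2z)$, and
$$\partial_t\Phi_t=-\frac{g_t^2}4-\frac{ag_t}{2z},\qquad(\partial_t+V_t\partial_z)w_t=0,\qquad(\partial_t+V_t\partial_z)\Psi_t=\frac14\Big(g_t'+\frac{g_t}z\Big). \tag{6}$$
By (4) and Itô's formula, $E_t=(\hat g_t-g_t)(z_t)$ satisfies $E_0=0$ and
$$dE_t=\Big[E_t\Big(\frac a{2z^2}-\frac{\hat g_t'}2\Big)+\frac14\Big(\hat g_t'+\frac{\hat g_t}z\Big)'\Big]_{z=z_t}dt+dN_t. \tag{7}$$
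Here $N$ is a martingale with $d\langle N,\bar N\rangle=\sum_{j>0}|(z_t-y_j)^{-2}-(z_t+y_j)^{-2}|^2dt$. Appendix B deduces the next lemma from (7).

**Lemma 2.** *For $t\le1$ and $z\in\mathbb C^+$, we have $\hat g_t(z)-g_t(z)\prec1/\operatorname{Im}z$. With $\varepsilon=m^{-20}$,*
$$\sup_x|(\hat\Phi-\Phi)(x+i\varepsilon)|\prec1,\qquad \sup_x|\delta((-\infty,x])|\prec1 .$$

In particular $\int\varphi\,d\delta\prec\|\varphi'\|_1$. Derivatives of $\hat g_t-g_t$ are bounded by Cauchy's formula.

**Lemma 3.** *Simultaneously for all $i>0$ and $\ell\in[m^{-1/4},1]$,*
$$\xi(y_i-2\ell)-O_\prec(1/\ell)\le b_i\le\xi(y_i+2\ell)+O_\prec(1/\ell). \tag{8}$$

*Proof.* Since $|d_i|\le K\sqrt m$, it suffices to prove (8) for $d_i$. Conditioning on $y$ and Markov's inequality then give it for $b_i$.

Parametrize $Y$ by its singular vectors and by signed, unordered singular values. Given the vectors and the other values, $y_i$ has a density on $\mathbb R$ proportional to $e^F$, where
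$$F(x)=a\log|x|+\sum_{j>0,\,j\ne i}\log|x^2-y_j^2|-\frac{x^2}2+d_ix .$$
The probability that $|y_i|\le C\sqrt m$ and that this density is below $m^{-D}$ at $y_i$ is $O(m^{1/2-D})$. Hence
$$\log\int e^F\le F(y_i)+O_\prec(1). \tag{9}$$
This statement is unchanged by sign changes and relabelling, so we may take $y_i>0$.

Let $W=\operatorname{Re}\Phi+a\log|x|-x^2/2$, so that $W'=-\xi$. Adding $i\varepsilon$ to $x$ increases each logarithm in the sum. Lemma 2 therefore gives $F(y_i)\le W(y_i)+d_iy_i+O_\prec(1)$.

If $x$ is at distance at least $m^{-3}$ from every $\pm y_j$, the increase is $O(1)$ in total. For such $x$ near $y_i$ we thus have $F(x)\ge W(x)+d_ix-O_\prec(1)$. These points fill at least half of $[y_i+\ell,y_i+2\ell]$, and at each of them
$$F(x)-F(y_i)\ge(x-y_i)\big(d_i-\xi(y_i+2\ell)\big)-O_\prec(1).$$
Comparison with (9) proves the upper bound. The interval $[y_i-2\ell,y_i-\ell]$ gives the lower bound. ∎

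Taking $\ell=m^{-1/4}$ gives $\max_i|b_i-\xi(y_i)|\prec m^{1/4}$.

### 2.2 The optimal estimator

**Proposition 4.** *If $\gamma$ is small enough, then $\mathbb E\sum_i(b_i-\xi(y_i))^2\prec m^{1-\gamma}$.*

*Step 1: points of low density.* Call $i$ *sparse* if $\rho(y_i)\le\rho_*$. Put $o_\ell(y)=\xi(y+2\ell)-\xi(y-2\ell)$ for $\ell\in[m^{-1/4},1]$.

By Lemmas 1(3) and 2, an interval of length $4\ell$ contains $O_\prec(\rho_*\ell)$ sparse points. The variation of $\xi$ over the relevant range is $O(\sqrt m)$. Integrating this count against $dx+d\xi$ gives
$$\sum_{i\text{ sparse}}\big(1+o_\ell(y_i)/\ell\big)\prec\rho_*\sqrt m=m^{1-\gamma}. \tag{10}$$

For each $i$, choose the largest dyadic $\ell$ in this range with $o_\ell(y_i)\le C/\ell$. Such an $\ell$ exists by Lemma 1(2), and (8) gives $b_i-\xi(y_i)\prec1/\ell$. By maximality, either $\ell=1$ or $\ell^{-2}\lesssim o_{2\ell}(y_i)/(2\ell)$. Summing (10) over dyadic scales bounds the contribution of the sparse points.

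*Step 2: a local average.* Let $\eta=m^{-1/24}$ and $z=x+i\eta$, where $x\ge m^{1/4}$ and $\rho=\rho(x)\ge\rho_*/2$. Put $E=\hat g(z)-g(z)$ and
$$A=\sum_j\frac{y_j-d_j}{z-y_j}=-\langle Z,\nabla\hat\Phi\rangle=\mathcal L\hat\Phi-\Delta_Y\hat\Phi,$$
where $\mathcal L=\Delta_Y-Z\cdot\nabla$. We claim that
$$\mathbb E\big|\operatorname{Im}\big(A-f(x)\hat g(z)\big)\big|^2=O_*(m^{11/12}). \tag{11}$$

Insert $\hat g=g+E$ in (4), and use $g(z)+a/z=f(x)-i\rho+O_*(\eta)$. This gives
$$A-f(x)\hat g=\big[\tfrac12g^2+ag/z-f(x)g\big]+\big(\mathcal L\hat\Phi-i\rho E\big)+O_*(m^{1/4}).$$
The square bracket is real at $\eta=0$, so its imaginary part is $O_*(\eta\sqrt m)=O_*(m^{11/24})$. The two terms in the round bracket cancel to leading order, because
$$\mathbb E|\mathcal L\hat\Phi|^2\le\frac{\rho^2}{2\eta^2}+O_*\Big(\frac{m^{3/4}}\eta\Big), \tag{12}$$
$$\mathbb E\big[\mathcal L\hat\Phi\;\bar E\big]=\frac{i\rho}{2\eta^2}+O_*\Big(\frac{m^{1/4}}\eta\Big), \tag{13}$$
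$$\mathbb E|E|^2\le\frac1{2\eta^2}+O_*\Big(\frac{m^{-1/8}}\eta\Big). \tag{14}$$
Expanding the square with these three estimates gives $\mathbb E|\mathcal L\hat\Phi-i\rho E|^2=O_*(m^{7/8}/\eta)$, and hence (11). We now prove them.

For (12), put $P=\sum_{j>0}|z-y_j|^{-2}$ and $Q=\sum_{j>0}|z+y_j|^{-2}$. Then
$$P+Q=\rho/\eta+O_*(\eta^{-2}),\qquad Q\le|\hat g(ix)|/x\prec m^{1/4}.$$
Gaussian integration by parts gives $\mathbb E|\mathcal L\hat\Phi|^2=\mathbb E\|\nabla\hat\Phi\|^2+\mathbb E\|\nabla^2\hat\Phi\|_F^2$. Apply (3) with $\varphi(y)=(z-y)^{-1}-(z+y)^{-1}$, for which
$$\varphi[y,y']=\frac1{(z-y)(z-y')}+\frac1{(z+y)(z+y')} .$$
The eigenvalues $\varphi[y_i,y_j]$ contribute at most $(P+Q)^2/2$. The eigenvalues $\varphi[y_i,-y_j]$ contribute at most $2PQ$. Since $a/x^2\lesssim1$, the remaining eigenvalues and the gradient contribute $O(P/\eta^2)$. This proves (12).

For (13), integration by parts shows that the left side equals
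$$\mathbb E\sum_{j>0}\varphi(y_j)\big((\bar z-y_j)^{-2}-(\bar z+y_j)^{-2}\big).$$
The products that mix $y_j$ and $-y_j$ sum to $O(P/x)$. By partial fractions, the others sum to
$$\sum_j\frac1{(z-y_j)(\bar z-y_j)^2}=\frac{\hat g-\overline{\hat g}}{(2i\eta)^2}-\frac{\overline{\hat g'}}{2i\eta}=\frac{i\rho}{2\eta^2}+O_*(\eta^{-3}).$$

For (14), run (7) on $[1-\tau,1]$ with $\tau=m^{-3/8}$, and put $\eta_t=\operatorname{Im}z_t$. On this interval $|z_t-z|\lesssim m^{1/8}$ and $\partial z_t/\partial z=1+O_*(\tau)$. So (5) gives
$$g_t'(z_t),\ g_t''(z_t)=O_*(1),\qquad -2\dot\eta_t=\rho+O_*(m^{1/8}),\qquad-\operatorname{Im}\hat g_t(z_t)=\rho+O_*(m^{1/8}).$$
By Lemma 2, $E_{1-\tau}=O_*(m^{-1/8})$, and the drift integrates to $O_*(\tau\eta^{-3})=O_*(m^{-1/4})$. Moreover,
$$\sum_j|z_t-y_j|^{-4}=\frac{-\operatorname{Im}\hat g_t}{2\eta_t^3}+\frac{\operatorname{Re}\hat g_t'}{2\eta_t^2},$$
and the mixed products in $d\langle N,\bar N\rangle$ have relative size $O(\eta_t^2/x^2)$. Thus
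$$d\langle N,\bar N\rangle=\big(1+O_*(m^{-1/4})\big)(-\dot\eta_t)\,\eta_t^{-3}\,dt .$$
Integrating, and using the triangle inequality in $L^2$, gives (14).

*Step 3: from averages to individual values.* Let $n_j=y_j-b_j$. Let $\bar n(x)$ be the average of the $n_j$ with weights proportional to $|x+i\eta-y_j|^{-2}$. Condition on $y$ in (11) and divide by $|\operatorname{Im}\hat g|\ge\rho/2$. This gives
$$\mathbb E|\bar n(x)-f(x)|=O_*(\eta). \tag{15}$$

At a non-sparse point, (8) with $\ell=1$ gives $b_i-\xi(y_i)=O_*(1)$. It therefore suffices to sum first powers. The non-sparse points with $y_i\le2m^{1/4}$ contribute $O_*(m^{3/4})$. For the others, and for $|x-y_i|\le\eta$,
$$|b_i-\xi(y_i)|\le|\bar n(x)-f(x)|+O_*(\eta)+O_*(m^{-1/2})\sum_j\frac{\eta\,|n_i-n_j|}{\eta^2+(y_i-y_j)^2}.$$
Average over $x$ and sum over $i$. Each interval of length $\eta$ contains $O_\prec(\eta\sqrt m)$ points. By (15), the first two terms therefore contribute $O_*(m\eta)$ in expectation.

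For the last term, put $T_j=y_j+b_j$. This sequence is monotone in $y_j$, has range $O(\sqrt m)$, and satisfies $|n_i-n_j|\le|T_i-T_j|$. Write $T_i-T_j$ as a sum of consecutive increments. The pairs that straddle a given increment have total weight
$$\prec\sum_{0\le k,l\le m}\frac{(\eta\sqrt m)^2\,\eta}{\eta^2(1+k+l)^2}\prec m\eta .$$
So the last term also contributes $O_*(m\eta)$. For small $\gamma$, a term $O_*(m^{23/24})$ is $O_\prec(m^{1-\gamma})$. ∎

### 2.3 Explicit form of the MMSE

Let $\tilde h$ be the convolution of $h$ with a fixed even, smooth, compactly supported probability density, rescaled to width $m^{-1/4}$. Put $e=\tilde h-h$. Lemma 1 gives
$$|e(x)|\lesssim\min\{(m|x|)^{1/3},m^{1/4}\},\quad\|e\|_1\lesssim m^{1/4},\quad\|e'\|_1\lesssim\sqrt m,\quad\|\tilde h^{(k+1)}\|_1\lesssim m^{1/2+k/4}.$$
Where $\rho\ge\rho_*$, we also have $|e|+|e'|=O_*(1/m)$. Splitting at $\rho=\rho_*$ and using Lemma 1(4), we obtain
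$$\int\big(e^2+|e'|+|e/x|\big)\,d\nu+\|(e\rho)'\|_1\prec m^{1-\gamma}. \tag{16}$$

Let $\tilde f=\tilde h+a/x$, with $a/x$ smoothed to an odd function inside $(-x_0,x_0)$. At $\ell=m^{-1/4}$ we have $e^2\lesssim1+o_\ell/\ell$. Hence (10) and Proposition 4 give $\mathbb E\sum_i(n_i-\tilde f(y_i))^2\prec m^{1-\gamma}$.

Estimating $S$ is equivalent to estimating $Z$, so $mp-\mathrm{MMSE}=\mathbb E\sum_{i>0}n_i^2$. Stein's identity gives $\mathbb E\sum_{i>0}n_i\tilde f(y_i)=\mathbb E\operatorname{div}\tilde f(Y)$. We compute the divergence by (3). Up to $O_\prec(m^{1-\gamma})$, the outcome is
$$mp-\mathrm{MMSE}=\frac12\,\mathbb E\Big[\iint\tilde h[x,y]\,d\hat\nu\,d\hat\nu+\int\Big(\frac{a^2}{x^2}-\tilde h^2\Big)d\hat\nu+\int\Big(\tilde f'-\frac{\tilde f}x\Big)d\hat\nu\Big]. \tag{17}$$
The divided difference of $a/x$ has disappeared because $\hat\nu$ is even.

The last integrand has variation $O(m^{3/4})$, since $\tilde h(x)/x=\int_0^1\tilde h'(\theta x)\,d\theta$. By Lemma 2 and (16), the last integral contributes
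$$-\frac1\pi\int_0^\infty\rho\,(\xi'-\xi/x)\,dx+O_\prec(m^{1-\gamma}). \tag{18}$$

We expand the other two integrals in $\hat\nu=\nu+\delta$. Write $H[\mu](x)=\mathrm{p.v.}\!\int(x-y)^{-1}d\mu(y)$. Cauchy's theorem applied to $g^2$ and $g^3$ gives
$$H[h\nu]=\tfrac12(h^2-\rho^2),\qquad\int h^2d\nu=\tfrac13\int\rho^2d\nu. \tag{19}$$

*Constant term.* It equals $\frac12\int(a^2/x^2+h^2-e^2)\,d\nu=mp-\mathcal M_0+O_\prec(m^{1-\gamma})$.

*Quadratic term.* We have
$$\partial_x\partial_y\tilde h[x,y]=\int_0^1\theta(1-\theta)\,\tilde h'''(\theta x+(1-\theta)y)\,d\theta=\frac{\tilde h'(x)+\tilde h'(y)-2\tilde h[x,y]}{(x-y)^2}.$$
Its $L^1$ norm along the line $x-y=s$ is $O(\min\{m,\sqrt m/s^2\})$. Two integrations by parts therefore give $\iint\tilde h[x,y]\,d\delta\,d\delta\prec m^{3/4}$.

*Linear term.* By (19), it equals
$$\int\Big(\phi-\frac{e^2}2-H[e\nu]\Big)d\delta,\qquad\phi=\frac12\Big(\rho^2+\frac{a^2}{x^2}\Big).$$
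The term $e^2$ contributes $O_\prec(m^{3/4})$. The function $e\rho$ is $1/3$-Hölder with constant $O(m)$, so we may evaluate its Cauchy transform at height $\varepsilon$ at a total cost $O(1)$. Integration by parts and (16) then give
$$\int H[e\nu]\,d\delta=\frac1\pi\int(e\rho)'(x)\operatorname{Re}(\hat\Phi-\Phi)(x+i\varepsilon)\,dx+O(1)\prec m^{1-\gamma}.$$

It remains to treat $\phi$. We cut off $a^2/x^2$ smoothly outside the range of the two spectra. Then
$$\mathbb E\int\phi\,d\delta=\frac1\pi\int\phi'(x)\,\mathbb E\operatorname{Im}(\hat\Phi-\Phi)(x+i0)\,dx .$$
By (4) and (6), the drift of $(\hat\Phi_t-\Phi_t)(z_t)$ is $\frac14(\hat g_t'+\hat g_t/z_t-E_t^2)$. Lemma 2, the last equation of (6), and $\Psi_0=0$ yield
$$\mathbb E\hat\Phi(z)-\Phi(z)=\Psi(z)+O_\prec(m^{-1/2})\qquad\text{for }\operatorname{Im}z=m^{1/4}.$$
So the function $\mathbb E\operatorname{Im}(\hat\Phi-\Phi-\Psi)(x+i0)$ is $O_\prec(1)$, and its Poisson integral at height $m^{1/4}$ is $O_\prec(m^{-1/2})$.

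Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Write $\phi'=k_1+k_2$ with $k_1=(1-\chi(\rho/\rho_*))\rho\rho'$. By Lemma 1,
$$\|k_1\|_1\prec m^{1-\gamma},\qquad\|k_2\|_1\prec m,\qquad\|k_2'\|_1=O_*(\sqrt m).$$
Thus Poisson smoothing at height $m^{1/4}$ changes $k_2$ by $O_*(m^{3/4})$ in $L^1$. Since the Poisson kernel is symmetric, we conclude that
$$\mathbb E\int\phi\,d\delta=\frac1\pi\int\phi'\operatorname{Im}\Psi\,dx+O_\prec(m^{1-\gamma})=-\frac1\pi\int_0^\infty\Big(\rho\rho'-\frac{a^2}{x^3}\Big)\vartheta\,dx+O_\prec(m^{1-\gamma}).$$
Together with (18), this is $-\mathcal M_1$. Result 2 follows for orbit priors, with any $c<\gamma$.

### 2.4 General priors

Let $\hat S$ be a measurable minimizer of $\sup_x|(\hat\Phi-\Phi_{\hat S})(x+i\varepsilon)|$ over the compact set $\|\hat S\|_{\rm op}\le K\sqrt m$. By Lemma 2 and the bound $|g|\le2\sqrt m$, we have $\Phi_{\hat S}-\Phi_S\prec1$ uniformly on $\mathbb R$. Hence the integrals of $\xi_{\hat S}-\xi_S$ and of $\rho_{\hat S}-\rho_S$ over any interval are $O_\prec(1)$.

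By monotonicity, $\xi_{\hat S}(y_i)$ satisfies the same bounds (8) as $b_i$. So $\max_i|\xi_{\hat S}(y_i)-\xi_S(y_i)|\prec m^{1/4}$, and Step 1 controls the sum of squares over sparse points.

At a non-sparse point, Hölder continuity of the two densities gives $\rho_{\hat S}\ge\rho_*/2$. Both denoising functions then have second derivative $O_*(m^{-1/2})$ nearby. Averaging over a symmetric interval of length $m^{1/6}$ shows that they differ by $O_*(m^{-1/6})$ at that point.

Since $b_i\ge0$ for $i>0$, taking positive parts can only reduce the errors. We obtain
$$\mathbb E\sum_i\big(b_i-\xi^+_{\hat S}(y_i)\big)^2\prec m^{1-\gamma},\qquad\mathbb E\max_i\big|b_i-\xi^+_{\hat S}(y_i)\big|\prec m^{1/4}, \tag{20}$$
and the same bounds with $\xi_S^+$.

Conditionally on its singular values, an admissible prior is an orbit prior. So (20) holds for every admissible prior, and $\xi_i^\star=\mathbb E[b_i|Y]$. Because $\hat S$ is a function of $Y$, Jensen's inequality gives Result 1 for $\hat S$. The triangle inequality then gives it for $S$.

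Finally, the MMSE exceeds the average of the orbit MMSEs by $\mathbb E\sum_i(b_i-\xi_i^\star)^2\prec m^{1-\gamma}$. This completes the proof of Result 2. ∎

## 3 Specific priors

The examples in this section are not used in the proofs.

**Zero signal.** The support is parametrized by $w=\sqrt{mp}\,e^{i\psi}$ and $x^2=m+p+2\sqrt{mp}\cos\psi$, with $0<\psi<\pi$. On it,
$$\xi=0,\qquad\vartheta=\psi-\pi/2,\qquad\rho\rho'-a^2/x^3=-x,\qquad\rho|w'|=2\sqrt{mp}.$$
Thus $\mathcal M_1$ is proportional to $\int_0^\pi(\psi-\pi/2)\sin\psi\,d\psi=0$, as it must be. One also finds
$$\mathcal H_1(0)=-\frac m4\log(4mp)+\frac a4\log\frac ap .$$

**Equal singular values.** If all $s_k$ equal $s$, the orbit is a scaled Stiefel manifold. As $s\to\infty$, (1) reduces to the semicircle equation near $x=s$. With $x=s+\sqrt{2m}\cos\psi$,
$$\rho\to\sqrt{2m}\sin\psi,\qquad\xi-s\to0,\qquad\vartheta\to\psi-\pi/2,\qquad\rho|w'|\sim s\sqrt{2m}.$$
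This gives $\mathcal M_0\to mp-m^2/2$ and $\mathcal M_1\to-m/2$. Their sum is $mp-m(m+1)/2$, the dimension of the orbit, which is the expected MMSE for a very strong signal. The leading formula alone misses the term $-m/2$. Similarly,
$$\mathcal H_1(S)-\mathcal H_1(0)=-\frac m2\log s+\frac m4\log(2p)+\frac a4\log\frac pa+o(1).$$
This matches the corresponding term in Stirling's expansion of $\log\mathrm{Vol}(\text{orbit})-\frac12\dim(\text{orbit})\log(2\pi e)$.

**Gaussian factorized prior.** The extensive-rank prior of [1] violates the norm bound with exponentially small probability when $K$ is large. Conditioning on the bound changes its MMSE by $o(1)$, because an estimate of $Z$ can be clipped at Frobenius norm $m^2$ at negligible cost. Result 2, applied to the conditioned prior, therefore gives its MMSE.

## 4 Asymptotics of the HCIZ integral

Under the orbit prior, $Y$ has density $(2\pi)^{-mp/2}e^{-(\|S\|_F^2+\|Y\|_F^2)/2}\,\mathcal I(S,Y)$. This identifies the mutual information $I(S)$ with the left side of Result 3. The I-MMSE relation [24] states that $\theta\,\partial_\theta I(\theta S)=\mathrm{MMSE}(\theta S)$. We first prove its deterministic counterpart,
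$$\theta\,\partial_\theta\mathcal H(\theta S)=\mathcal M_0(\theta S)+\mathcal M_1(\theta S). \tag{21}$$

**Proof of (21).** Here $m$ is fixed, and derivatives in $t$ or $\theta$ are understood in integrated form. Evaluated at $(g_t,w_t)$, the functional $\mathcal H$ equals $\mathcal H(S/\sqrt t)+\frac{mp}2\log t$. By scaling, it suffices to show that its $t$-derivative is the expression that equals $\frac12(mp-\mathcal M_0-\mathcal M_1)$ at $t=1$. We drop the index $t$ and keep the notation $f=h+a/x$.

The first equation of (6) gives $\partial_t\rho+(\rho f/2)'=0$. Evaluating (19) at $0$ gives
$$\int_0^\infty\frac{\rho h}x\,dx=\frac\pi4\rho(0)^2, \tag{22}$$
which vanishes when $a>0$. Replace the kernel in $\mathcal H_0$ by $\log|x-y+i\eta|$, differentiate, and let $\eta\to0$. This yields
$$\partial_t\mathcal H_0=\tfrac14\int f^2d\nu=\tfrac12(mp-\mathcal M_0).$$

Next let $\Lambda=\log(\rho|w'|)$. Where $\rho>0$, everything is jointly analytic in $(t,x)$ by the implicit function argument for Lemma 1(3). On the real axis $V=(f-i\rho)/2$, so (6) gives
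$$\big(\partial_t+\tfrac f2\partial_x\big)\Lambda=-f'-\tfrac12\rho\vartheta' .$$
Put $\rho_\kappa=\rho\chi(\rho/\kappa)$. The continuity equation gives
$$\partial_t\int_0^\infty\rho_\kappa\Lambda=-\int_0^\infty\rho_\kappa\big(f'+\tfrac12\rho\vartheta'\big)+O\Big(\kappa\int_{\kappa\le\rho\le2\kappa}|f'\Lambda|\Big).$$
By the last paragraph of Appendix A, $|\Lambda|\lesssim1+|\log\rho|$. So the error vanishes as $\kappa\to0$.

Integrate the term containing $\vartheta'$ by parts. If $\rho(0)>0$, then $\vartheta(0+)=\pi/2$, so the boundary term tends to (22). Hence
$$\partial_t\Big(-\frac1{2\pi}\int_0^\infty\rho\Lambda\Big)=\frac1{2\pi}\int_0^\infty\Big[\rho\Big(f'-\frac hx\Big)-\rho\rho'\vartheta\Big]dx. \tag{23}$$

For $a>0$, Lemma 1(5) gives $\Psi(z)=\frac1\pi\int\frac{\operatorname{Im}\Psi(x)}{x-z}\,dx$, which is even and analytic near $0$. The remaining part of $\mathcal H_1$ is $\frac a2\Psi(0)$. Evaluating (6) at $z=0$ shows that its derivative is
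$$-\frac{a^2}4\Psi''(0)+\frac a4g'(0)=\frac1{2\pi}\int_0^\infty\Big[\frac{a^2\vartheta}{x^3}-\frac{a\rho}{x^2}\Big]dx .$$
Adding this to (23) gives $-\mathcal M_1/2$, which proves (21).

**Integration over the signal strength.** As $\theta\to0$, $\mathcal H(\theta S)\to\mathcal H(0)$. Indeed, $g$ converges uniformly by the Hölder bounds, and $g'$ converges wherever the limiting density is positive, by Lemma 1(3). The integrand $\rho\Lambda$ is uniformly small where $\rho$ is small. The bounded functions $\operatorname{Im}\Psi$ converge weakly.

On $[1/m,1]$, Result 2 and (21) show that the increments of $I(\theta S)$ and $\mathcal H(\theta S)$ differ by $O(m^{1-c}\log m)$. Also $I(S/m)\le\|S/m\|_F^2/2=O(1)$.

For $\theta\le1/m$, let $k=\lceil1/(m\theta)\rceil$. Consider the $km\times kp$ signal whose singular values are the $\theta\sqrt k\,s_j$, each repeated $k$ times. Its MMSE is $O(1)$, and its two coefficients are $k^2\mathcal M_0(\theta S)$ and $k\mathcal M_1(\theta S)$. Applying Result 2 with $k$ and with $2k$ bounds the two coefficients separately:
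$$|\mathcal M_0(\theta S)|+|\mathcal M_1(\theta S)|\lesssim m^{1-c}k^{-c}\le m^{1-c}(m\theta)^c .$$
By (21), $\mathcal H(S/m)-\mathcal H(0)=O(m^{1-c})$. Decreasing $c$ slightly proves Result 3. ∎

## References

1. E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
2. R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98 (2007), 678–694.
3. R. B. Dozier, J. W. Silverstein. Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *J. Multivariate Anal.* 98 (2007), 1099–1122.
4. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).
5. F. Pourkamali, N. Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.
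6. J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62 (2016).
7. A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. arXiv:2110.08775.
8. F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. *IEEE Trans. Inf. Theory* 70 (2024).
9. G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.* 191 (2024).
10. A. Guionnet, J. Huang. Large deviations asymptotics of rectangular spherical integral. arXiv:2106.07146.
11. Z. He, Q. Chen, J. Ma, H. Zhang, X. Yuan. Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.
12. Y. Yun, R. Dudeja. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.
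13. A. Guionnet, J. Novak. Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion. *J. Funct. Anal.* 268 (2015).
14. A. Figalli, A. Guionnet. Universality in several-matrix models via approximate transport maps. *Acta Math.* 217 (2016).
15. G. Borot, A. Guionnet. Asymptotic expansion of β matrix models in the one-cut regime. *Comm. Math. Phys.* 317 (2013).
16. G. Cipolloni, L. Erdős, J. Henheik, D. Schröder. Optimal lower bound on eigenvector overlaps for non-Hermitian random matrices. arXiv:2301.03549.
17. L. Erdős, J. Henheik, V. Riabov. Anomalous rate of eigenstate thermalisation at singularities of the density of states. arXiv:2607.03546.
18. G. Cipolloni, L. Erdős, J. Henheik. On a Rosenzweig–Porter-type model. arXiv:2607.02446.
19. Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
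20. J. Huang, B. Landon. Local law and mesoscopic fluctuations of Dyson Brownian motion for general β and potential. arXiv:1612.06306.
21. A. Aggarwal, J. Huang. Edge rigidity of Dyson Brownian motion with general initial data. arXiv:2308.04236.
22. M. Banna, J. Najim, J. Yao. A CLT for linear spectral statistics of large random information-plus-noise matrices. *Stochastic Process. Appl.* 130 (2020).
23. E. Candès, C. Sing-Long, J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61 (2013).
24. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51 (2005).
25. J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15 (1964).

## Appendix A. Proof of Lemma 1

Take $S$ diagonal. Put $g_1=g/2$, $g_2=g/2+a/z$ and
$$M=\begin{pmatrix}\omega_1I_m&-S\\-S^T&\omega_2I_p\end{pmatrix}^{-1},\qquad B_{kl}=\|M_{kl}\|_F^2,\qquad r_k=B_{k1}+B_{k2}.$$
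Then $M$ is symmetric, and (1) gives $\operatorname{tr}M_{kk}=g_k$. Also $\omega_1=z-g_2$ and $\omega_2=z-g_1$. Taking imaginary parts, with $\eta=\operatorname{Im}z$,
$$\begin{pmatrix}B_{12}&B_{22}\\B_{11}&B_{12}\end{pmatrix}\begin{pmatrix}\operatorname{Im}\omega_1\\\operatorname{Im}\omega_2\end{pmatrix}=\begin{pmatrix}\operatorname{Im}\omega_1-\eta\\\operatorname{Im}\omega_2-\eta\end{pmatrix}. \tag{24}$$

**Item 1.** Since $\operatorname{Im}\omega_1-\operatorname{Im}\omega_2=a\eta/|z|^2$, (24) gives $r_1\le1$ and $B_{22}\le1+a/|z|^2$. Thus $|g_1|\le\sqrt m$, and $M$ extends continuously to real $x\neq0$, and also to $0$ if $a=0$.

If $\rho(x)>0$, then (24) gives $r_1=r_2=1$. Hence $a/|x|=|g_2-g_1|\le\sqrt p+\sqrt m$. Moreover $\|M\|_{\rm op}\ge m^{-1/2}$, which forces $|x|\lesssim\sqrt m$.

**Item 2.** For $x>0$, equation (1) gives $\omega_2\ne0$ and $\sum_k(w-s_k^2)^{-1}=x/\omega_2-1$. With $N=\sum_k|w-s_k^2|^{-2}$,
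$$B_{11}=|\omega_2|^2N,\qquad B_{22}=|\omega_1|^2N+\frac a{|\omega_2|^2},\qquad B_{12}=wN+1-\frac x{\bar\omega_2}.$$
Since $\omega_1+\bar\omega_2=x+\xi$, it follows that
$$1-r_1=\lambda\omega_2,\qquad1-r_2=\lambda\omega_1,\qquad\lambda=\frac{x-(x+\xi)B_{11}}{|\omega_2|^2}\in\mathbb R. \tag{25}$$
Call $x$ *regular* if $r_2\le1$. When $a=0$, every point is regular.

*Two regular points.* Let $x>y>0$ be regular, and put
$$\ell=x-y,\quad\zeta=\xi(x)-\xi(y),\quad u_k=g_k(y)-g_k(x),\quad v_k=\omega_k(x)-\omega_k(y).$$
Then $u_1=v_2-\ell$, $u_2=v_1-\ell$ and $\bar v_1+v_2=\ell+\zeta$. Let $\mathsf U,\mathsf V$ be the block-scalar matrices with blocks $u_k$ and $v_k$. The resolvent identity gives $u_k=\operatorname{tr}(M(x)\mathsf VM(y))_{kk}$. Expanding the square,
$$\begin{aligned}\|\mathsf U\overline{M(x)}-M(y)\mathsf V\|_F^2&=\sum_k\big(r_k(x)|u_k|^2+r_k(y)|v_k|^2-2|u_k|^2\big)\\&\le\sum_k\big(|v_k|^2-|u_k|^2\big)=2\ell\zeta .\end{aligned}$$
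In particular $\zeta\ge0$.

Taking the trace of the second diagonal block gives $|u_2\overline{g_2(x)}-v_2g_2(y)|^2\le2p\ell\zeta$. Exchanging $x$ and $y$ gives the same bound for $u_2\overline{g_2(y)}-v_2g_2(x)$. These two quantities differ by $u_2(\bar u_2+v_2)=u_2\zeta$, so $|u_2|^2\zeta\le8p\ell$. Since $2\operatorname{Re}u_2=\zeta-\ell+a\ell/(xy)$, we conclude that
$$0\le\zeta\le\ell+(32p\ell)^{1/3}.$$

*Non-regular points.* These form an open set. On each component, (25) forces $\omega_1,\omega_2$ to be real, with $\omega_1<0<\omega_2$ and $\lambda>0$. So $\nu$ does not charge the component, $g$ decreases on it, and $\xi,\omega_1,\omega_2$ increase.

The diagonal entries $(|\omega_1|+s_j^2/\omega_2)^{-1}$ of $-M_{11}$ are therefore positive and increasing. Write $G=-g_1$ for their sum and $B=B_{11}\le1$ for their sum of squares. For $x<x_*$ in the component, with stars denoting values at $x_*$,
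$$B_*-B\ge(G_*-G)^2/m .$$

Put $k=\omega_2/x$ and $q=(x+\xi)/x=2k-a/x^2$. Then $k<a/x^2$ because $\omega_1<0$, and $qB<1$ because $\lambda>0$. Differentiate $1/k=1+\sum_j(w-s_j^2)^{-1}$, using $w=x^2k^2-ak$. This gives
$$(1-qB)\,k'=2Bk^2/x .$$
Hence $k$ and $q$ increase. If $q\le1/2$, then $1-qB\ge1/2$. Otherwise $1-qB\ge q_*B_*-qB\ge(B_*-B)/2$. In both cases $1-qB\ge(G_*-G)^2/(2m)$.

For $x\ge x_0$ we have $k\lesssim1$, so $G'=k-1+xk'\lesssim m/(G_*-G)^2$. Integrating gives $(G_*-G)^3\lesssim m(x_*-x)$.

*Conclusion.* Cut any interval at its first and last regular points. This proves monotonicity and, because $|h|\le2\sqrt m$, the Hölder bound on $[x_0,\infty)$. If $R>1$, then $|g'|\lesssim1$ on $[0,x_0]$ by item 1. The function $h$ is odd and continuous, so the bounds extend to $\mathbb R$. The variation bound follows from the monotonicity of $\xi$ on $[x_0,C\sqrt m]$ and of $g$ beyond the support.

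**Item 3.** Write $\omega_{1,2}=\alpha\mp a/(2z)$. Then
$$F(z,\alpha):=2\alpha-2z+\operatorname{tr}M=0 .$$
At $x$ we have $\|M\|_F^2=2$, so
$$\operatorname{Re}\partial_\alpha F=\|M\|_F^2-\operatorname{Re}\operatorname{tr}M^2=2\|\operatorname{Im}M\|_F^2\ge\kappa^2/2 .$$
Also $|\partial_zF|\lesssim1$, which bounds $g'$.

Since $\|M\|_{\rm op}\le2/\rho$, the second derivatives of $F$ are $O(1/(\kappa\sqrt m))$ within distance $c_1\kappa\sqrt m$ of the point. Consider the map $\alpha\mapsto\alpha-F(z,\alpha)/\partial_\alpha F(x,\alpha(x))$. For small $c_2,c_3$, it is a contraction of the disc $|\alpha-\alpha(x)|\le c_2\kappa^3\sqrt m$ whenever $|z-x|\le c_3\kappa^5\sqrt m$. Its fixed point gives the extension.

**Item 4.** Up to sign, $\rho'$ is the Hilbert transform of $h'$. Kolmogorov's weak-type inequality gives $|\{|\rho'|>s\}|\lesssim\sqrt m/s$. Where $\rho\ge m^{-2}$ we have $|\rho'|\lesssim m^5$, so this region contributes $O(\sqrt m\log m)$.

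For a fixed positive level of $\rho$, the equation $F=0$ becomes two real polynomial equations of degree $O(m)$ in $(x,\operatorname{Re}\alpha)$. By item 3, the points $x>0$ at that level give isolated solutions. A real algebraic set in the plane defined in degree $d$ has at most $d(2d-1)$ components [25]. So each level is attained $O(m^2)$ times, and the region $\rho<m^{-2}$ contributes $O(1)$.

**Item 5.** With $b=1+\sum_k(w-s_k^2)^{-1}$, equation (1) reads $z^2=b^2w+ab$. Let $A_{kl}$ be the sum of the squares of the entries of $M_{kl}$. Differentiation gives
$$\frac{2z}{w'}=b^2-(2bw+a)\sum_k(w-s_k^2)^{-2}=(1-A_{12})^2-A_{11}A_{22}=(1-\mu_+)(1-\mu_-),$$
where $\mu_\pm=A_{12}\pm\sqrt{A_{11}A_{22}}$. Since $|A_{kl}|\le B_{kl}$, (24) implies $|\mu_\pm|<1$ on $\mathbb C^+$. The product therefore avoids $(-\infty,0]$.

At real $x\neq0$ off the support, $\mu_\pm\in[-1,1]$, and the product is positive. Where $\rho>0$ and $x>0$, we have $w'=2\alpha\alpha'+a^2/(2x^3)$. Here $\operatorname{Re}\alpha>0$ by (25), and $\operatorname{Re}\alpha'\ge1/2$ by item 2. So $w'\notin(-\infty,0]$, and $\operatorname{Im}\Psi=-\vartheta/2$. Oddness follows from the evenness of $\nu$.

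These formulas also give $|w'|\ge x/2$, and $|w'|\ge\rho/2$ when $a=0$. Together with item 3, they show that $|\log(\rho|w'|)|\lesssim1+|\log\rho|$ for fixed $m$. ∎

## Appendix B. Proof of Lemma 2

The proof of the first estimate does not use the bound on $S$, so by scaling we may take $t=1$. Let $L=D\log m$ with $D\ge1$. Write $z=x+i\eta$ and $\varrho=-\operatorname{Im}g(z)$.

**The case $\eta\varrho\ge C_1L$.** Here $\eta\ge m^{-1/2}$. For $\zeta,\zeta'\in\mathbb C^+$ we have $\operatorname{Im}\sqrt{\zeta\zeta'}\ge\sqrt{\operatorname{Im}\zeta\operatorname{Im}\zeta'}$. Hence $\eta_t\ge\eta+(1-t)\varrho/2$, and
$$\int_0^1\eta_t^{-2}dt\le\frac2{C_1L}. \tag{26}$$
Put $P_t=\sum_j|z_t-y_j(t)|^{-2}=-\operatorname{Im}\hat g_t(z_t)/\eta_t$. At $z_t$,
$$|\hat g_t'|\le P_t,\qquad|(\hat g_t'+\hat g_t/z)'|\le\frac{6P_t}{\eta_t},\qquad d\langle N,\bar N\rangle\le\frac{2P_t}{\eta_t^2}\,dt,$$
and
$$-\frac{\dot\eta_t}{\eta_t}\ge\frac{P_t}2+\frac a{2|z_t|^2}-\frac{|E_t|}{2\eta_t}. \tag{27}$$

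Let $X_t=(1+\eta_t^2|E_t|^2)^{1/2}$. By (27), the decrease of $\eta_t$ compensates the linear term in (7). Itô's formula then gives
$$dX_t\le\Big(\frac{X_t^2}{2\eta_t^2}+3P_t\Big)dt+d\tilde N_t,\qquad d\langle\tilde N\rangle_t\le2P_t\,dt,$$
with $\tilde N$ a real martingale. With probability at least $1-e^{-L}$, we have $\tilde N_t\le L+\langle\tilde N\rangle_t/2$ for all $t$.

When $\eta_t\ge\sqrt m$ we have $P_t\le2$. At other times we use (27). Together these give
$$\int_0^tP_s\,ds\le2+2\log m+\int_0^tX_s\eta_s^{-2}ds .$$
Therefore $X_t\le C_0L+5\int_0^tX_s^2\eta_s^{-2}ds$ with $C_0$ absolute. Choose $C_1=50C_0$. By (26) and continuity, $X_t$ never reaches $2C_0L$. Thus $|E_1|\le2C_0L/\eta$.

**The case $\eta\varrho<C_1L$.** For the transform of a positive measure, $\eta|\operatorname{Im}g(x+i\eta)|$ increases with $\eta$ to the total mass. Choose $\eta_*>\eta$ at which it equals $C_1L$.

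The first case at $x+i\eta_*$ and this monotonicity give $|g'|+|\hat g'|\lesssim L/s^2$ at $x+is$, for every $s\le\eta_*$. Integrating from $\eta_*$ down to $\eta$ gives $|\hat g-g|(z)\lesssim L/\eta$.

**The two suprema.** A polynomial net makes the first estimate uniform on $\{|z|\le 2m^2,\ \operatorname{Im}z\ge\varepsilon\}$. For $|z|\ge m^2$, the bounded supports give $\hat\Phi-\Phi=O(1)$. Vertical integration proves the bound on $\hat\Phi-\Phi$.

Finally, $\operatorname{Im}(\hat\Phi-\Phi)(x+i0)=-\pi\delta((-\infty,x])$ away from the atoms. Passing from height $\varepsilon$ to height $0$ changes the left side by at most $C(1+\#\{j:|y_j-x|\le1/m\})$. This is $O_\prec(1)$ by the first estimate at height $1/m$. ∎
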